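\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{informaltheorem}{Informal Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bA}{\mathbf{A}}
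\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bzero}{\mathbf{0}}

\begin{document}

\title{\textbf{Silent Alignment from a Moving Frame: \\ An Elementary Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
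We consider a two-layer linear network trained by gradient flow from a small random initialization, with width proportional to the dimension. Martin, Bach and Biroli proved that training then has two phases: singular spaces align at times of order one while the loss is frozen, and singular values are fitted at logarithmic times behind a moving threshold. We give a short, self-contained proof of their theorem, with all its limits, constants and rates. The starting point is that the weights equal those of a decoupled full-width network, multiplied by an orthonormal frame whose range is explicit. Both phases thereby become statements about the projector onto a reweighted random subspace. The learning phase follows from one deterministic inequality for this projector, in finite and high dimension at once. The exact alignment curve follows from rotating the initialization in one coordinate plane. No matrix Riccati formula or imported deterministic equivalent is used.
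\end{abstract}

\tableofcontents

\section{Introduction}

A network started from small weights can spend a long time at almost constant loss, and use that time to find the directions it will later fit. \citet{atanasov2022} named this effect \emph{silent alignment}. \citet{martin2026} recently established it for randomly initialized two-layer linear networks whose three dimensions grow proportionally, and computed the alignment error and the loss exactly. This paper gives a simpler proof of their theorem.

\paragraph{Solvable linear networks.} When the initialization is aligned with the data, gradient flow splits into one planar system per singular value \citep{saxe2014,tarmoun2021}. Small initialization then leads to incremental learning \citep{gidel2019}, which in high dimension takes the form of a wave crossing the spectrum \citep{lampinen2019}. The same splitting occurs for an orthogonal initialization of width at least the input dimension \citep{varre2023}. Without alignment, the usual tool is the solution of a matrix Riccati equation \citep{yan1994,fukumizu1998,tarmoun2021,braun2022}. From it, \citet{min2025} obtain non-asymptotic bounds on incremental learning in symmetric factorization. Their theorem assumes an invertible initial Gram matrix, and so does not cover narrow networks.

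To our knowledge, the only earlier proof of the two-phase theorem is that of \citet{martin2026}. It starts from the Riccati formula and computes the endpoint of the flow, with a separate reduction for overparameterized networks. It then imports a first-order and a second-order deterministic equivalent from \citet{lejeune2024} and continues the first to complex arguments. Finally it passes to the limit in the resulting self-consistent equations, once for the spectrum and once for the loss. The finite-dimensional learning phase has a proof of its own.

\paragraph{Random projections.} The projector onto the range of a rescaled Gaussian matrix is a basic object of randomized linear algebra. \citet{halko2011} bound it from below by the projector onto a graph, and Lemma~\ref{lem:graph} is their argument. Its mean was approximated by \citet{derezinski2020} under a stable-rank condition, and \citet{lejeune2024} give an almost sure version. The statement of Proposition~\ref{prop:law} is therefore known. We prove it directly, by two classical devices: differentiating an invariance of the law \citep[as in][]{pastur2000}, and resampling one column at a time \citep[as in][]{guntuboyina2009}.

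\paragraph{Contributions.} The simplification has three sources.
\begin{itemize}
    \item \textbf{A factorization of the weights.} The narrow network is the decoupled full-width network times a moving orthonormal frame. This is checked by differentiation. It replaces the Riccati formula, the computation of its blocks and the convergence analysis of the flow.
    \item \textbf{One inequality for the learning phase.} We compare the network directly with the truncated target. A single bound yields the finite-dimensional limits, the three limiting spectra and the loss. No self-consistent equation has to be analyzed at logarithmic times, and no second-order equivalent is needed.
    \item \textbf{One identity for the alignment curve.} The only exact random matrix limit we need comes from an identity between bounded random variables. Its proof involves no resolvent and no regularization.
\end{itemize}
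Apart from calculus and linear algebra, we rely on three textbook inequalities, stated in Appendix~\ref{app:prereq}. Some steps of \citet{martin2026} were already short. We keep those ideas, prove them again, and credit them where they occur.

\section{Setting}

This section fixes the model and the assumptions, which are those of \citet{martin2026}, and describes the theorem to be proved.

\subsection{Notation and Conventions}

We write $\|\cdot\|_F$ and $\|\cdot\|_\op$ for the Frobenius and operator norms, $\preceq$ for the positive semidefinite order, and $\mathrm{St}(d,m)$ for the $d\times m$ matrices with orthonormal columns. Functions act on diagonal matrices through their diagonal entries. All projectors are orthogonal. Two projectors of equal rank satisfy
\begin{equation}\label{eq:projdist}
    \|\bP-\bP'\|_F^2=2\tr\big(\bP(\bI-\bP')\big).
\end{equation}

\subsection{Model}

The network is $\bx\mapsto\bZ\bx$, where $\bZ=\bU\bV^\top$, $\bU\in\R^{p\times m}$, $\bV\in\R^{d\times m}$ and $m\le d$. For whitened inputs, the square loss equals $\frac12\|\bZ-\bC\|_F^2$ plus a constant, where $\bC\in\R^{p\times d}$ is the input-output cross-moment. We study the flow
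\begin{equation}\label{eq:flow}
    \dot\bU=(\bC-\bU\bV^\top)\bV,\qquad \dot\bV=(\bC-\bU\bV^\top)^\top\bU,\qquad \bU(0)=\bzero,\quad \bV(0)=\sqrt{2\rho}\,\bR,
\end{equation}
with $\rho>0$ and $\bR$ uniform on $\mathrm{St}(d,m)$.

Since the law of $\bR$ is rotation invariant, we may choose input coordinates in which
\[
    \bS:=(\bC^\top\bC)^{1/2}=\diag(\sigma_1,\dots,\sigma_d),\qquad \sigma_1\ge\dots\ge\sigma_d\ge\sigma_{d+1}:=0 .
\]
Let $m^*$ be the rank of $\bC$, let $n=\min(m,m^*)$, and let $\bP_k$ project onto the first $k$ coordinates. We use the polar decomposition $\bC=\bJ\bS$, with $\bJ^\top\bJ=\bP_{m^*}$. For $k\le m^*$, the top-$k$ left and right singular projectors of $\bC$ are $\bP_k^{C,\sL}=\bJ\bP_k\bJ^\top$ and $\bP_k^{C,\sR}=\bP_k$. Those of $\bZ(t)$ are denoted $\bP_k^\sL(t)$ and $\bP_k^\sR(t)$, ties being broken arbitrarily. The projectors onto $\im\bZ(t)$ and $\im\bZ(t)^\top$ are $\bP^\sL(t)$ and $\bP^\sR(t)$.

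\subsection{Main Assumptions}

Statements in fixed dimension need nothing more, and there we set $L=\sigma_1$. Whenever $d\to\infty$, we assume the following.
\begin{itemize}
    \item \emph{Scaling.} We have $m/d\to\kappa\in(0,1)$ and $p/d\to\tau>0$. We put $\beta=\min(1,\tau)$.
    \item \emph{Target.} The non-zero singular values of $\bC$ lie in a fixed interval $[c,L]\subset(0,\infty)$. The empirical measure of its $\min(p,d)$ singular values tends weakly to $\mu_C=(1-\kappa^*)\delta_0+\kappa^*\phi_C(x)\dd x$, where $\kappa^*\in(0,1]$ and $\phi_C$ is a bounded density.
    \item \emph{Regimes.} The network is underparameterized ($\kappa<\beta\kappa^*$) or overparameterized ($\kappa>\beta\kappa^*$).
\end{itemize}
The limiting spectral measure of $\bS$ is $\mu=(1-\beta\kappa^*)\delta_0+\beta\kappa^*\phi_C(x)\dd x$. Call $b\colon[0,L]\to\R^+$ \emph{admissible} if it is bounded, and continuous except at finitely many positive points. Then $\frac1d\sum_i b(\sigma_i)\to\int b\,\dd\mu$. In particular $m^*/d\to\beta\kappa^*$.

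Set $T(x)=\mu((x,\infty))$ and $x_0=\inf\operatorname{Supp}\phi_C$. Let $x_*$ be the largest solution of $T(x)=\kappa$ in the underparameterized case, and $x_*=x_0$ otherwise. In both cases $n/d\to T(x_*)$, and $T(x)<\kappa$ for $x>x_*$.

\subsection{Overview of the Results}

\begin{informaltheorem}[\citealp{martin2026}]
Let $d\to\infty$ and then $\rho\to0$ in the flow \eqref{eq:flow}.
\begin{itemize}
    \item \textbf{Alignment phase.} At a fixed time, the prediction vanishes and the loss has not moved, but the singular spaces of the prediction are already approaching those of $\bC$.
    \item \textbf{Learning phase.} At time $t_\rho=s\log(\rho^{-1})$, the network has fitted exactly the singular values of $\bC$ that exceed $x_s=1/(2s)$, provided that its width can hold them.
\end{itemize}
\end{informaltheorem}

In the original paper, this statement is made precise by Theorems 8 to 13. All six are contained in Theorems~\ref{thm:align} and~\ref{thm:learn} below, as shown in Table~\ref{tab:map}. Section~\ref{sec:finite} reduces the dynamics to a projector, Section~\ref{sec:high} computes this projector in high dimension, and Section~\ref{sec:small} states the two phases. The proofs are in the appendices, in the same order.

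\begin{table}[htbp]
\centering\small
\begin{tabular}{llll}
\toprule
Statement & \citet{martin2026} & This paper & Main tool\\
\midrule
Limits at fixed $\rho$ & Theorems 4, 6 & Corollary~\ref{cor:fixed} & Proposition~\ref{prop:law}\\
Frozen loss & Theorem 13 & Theorem~\ref{thm:align}$(i)$ & Proposition~\ref{prop:factor}\\
Alignment curve and rates & Theorems 8, 9 & Theorem~\ref{thm:align}$(ii),(iii)$ & Proposition~\ref{prop:law}\\
Leading singular spaces & Theorem 10 & Theorem~\ref{thm:align}$(iv)$ & Lemma~\ref{lem:graph}\\
Successive saddles & Theorem 11 & Theorem~\ref{thm:learn}$(i)$ & Lemma~\ref{lem:graph}\\
Spectral front and loss & Theorems 12, 13 & Theorem~\ref{thm:learn}$(ii),(iii)$ & Lemma~\ref{lem:graph}\\
\bottomrule
\end{tabular}
\caption{Correspondence between the statements of the two papers.}
\label{tab:map}
\end{table}

\section{Finite-Dimensional Dynamics}\label{sec:finite}

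The central object is the following. For a weight function $w\ge0$, let
\[
    \bPi[w]=\text{the projector onto }\im\big(w(\bS)^{1/2}\bR\big)\subset\R^d .
\]
We first solve the flow for one mode, then express the whole trajectory through $\bPi[\,\cdot\,]$, and finally bound this projector.

\subsection{A Single Mode}

For a scalar target $x\ge0$, let $u_t(x),v_t(x)$ solve
\begin{equation}\label{eq:mode}
    \dot u=(x-uv)v,\qquad \dot v=(x-uv)u,\qquad u_0=0,\quad v_0=\sqrt{2\rho}.
\end{equation}
This is the planar system of \citet{saxe2014} and \citet{tarmoun2021}. Define
\[
    q_t=\exp\int_0^t(u_{t'}^2+v_{t'}^2)\,\dd t',\qquad r_t^\sL=q_tu_t^2,\qquad r_t^\sR=q_tv_t^2 .
\]
We also write $\bar r_t^\sL(x)=\sinh^2(tx)$, $\bar r_t^\sR(x)=\cosh^2(tx)$ and $\cM_s(x)=x\one_{x>x_s}$. The index $\sa$ stands for $\sL$ or $\sR$.

\begin{lemma}[Scalar solution]\label{lem:mode}
Let $x\ge0$ and $\gamma=\sqrt{x^2+\rho^2}$.
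\begin{itemize}
    \item[$(i)$] We have $v_t^2=u_t^2+2\rho$ and $u_t^2\le x$. The functions $u_t,v_t,q_t$ are nonnegative, continuous and nondecreasing in $x$. For $t>0$, $u_t(x)=0$ if and only if $x=0$.
    \item[$(ii)$] We have
    \[
        r_t^\sL=2\rho\Big(\frac x\gamma\sinh\gamma t\Big)^2,\qquad r_t^\sR=2\rho\Big(\cosh\gamma t+\frac\rho\gamma\sinh\gamma t\Big)^2,\qquad x(q_t-1)=\sqrt{r_t^\sL r_t^\sR}.
    \]
    \item[$(iii)$] As $\rho\to0$ with $t$ fixed, $q_t(x)\to1$ and $r_t^\sa(x)/(2\rho)\to\bar r_t^\sa(x)$.
    \item[$(iv)$] As $\rho\to0$ with $t=t_\rho$, both $u_t(x)^2$ and $v_t(x)^2$ tend to $\cM_s(x)$ for $x\ne x_s$, and $q_t(x_s)/q_t(x)\to0$ for $x>x_s$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:mode}. The functions $q_t$ and $r_t^\sa$ agree with those of the same name in \citet{martin2026}.

\subsection{Factorization of the Weights}

If $m=d$ and $\bR=\bI_d$, the flow is solved mode by mode, by $\bar\bU=\bJ u_t(\bS)$ and $\bar\bV=v_t(\bS)$. A narrow network is a restriction of this full-width network to a moving subspace.

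\begin{proposition}[Moving frame]\label{prop:factor}
There is a path $\bO(t)\in\mathrm{St}(d,m)$ such that, for all $t\ge0$,
\[
    \bU(t)=\bJ u_t(\bS)\bO(t),\qquad \bV(t)=v_t(\bS)\bO(t),\qquad \bO(t)\bO(t)^\top=\bPi[q_t].
\]
In particular $\bZ(t)=\bJ\,u_t(\bS)\,\bPi[q_t]\,v_t(\bS)$.
\end{proposition}

We verify this in Appendix~\ref{app:factor}. The frame follows Oja's subspace flow \citep[see][]{yan1994} for a time-dependent diagonal matrix. Expanding the projector gives back the block formulas of \citet[Appendix~B.2]{martin2026}. The advantage of the present form is that every factor stays bounded at all times, because the exponentially large quantities only serve to specify a subspace.

\begin{corollary}[Singular spaces]\label{cor:svd}
Almost surely, for all $t>0$, the matrix $\bZ(t)$ has rank $n$. For $k\le n$, $\bP_k^\sL(t)$ and $\bP_k^\sR(t)$ are top-$k$ eigenprojectors of $\bU\bU^\top$ and $\bV\bV^\top$. Moreover
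\begin{equation}\label{eq:range}
    \big\|\bP^\sa(t)-\bP_n^{C,\sa}\big\|_F^2=2\sum_{i\le n}\big(1-\bPi[r_t^\sa]_{ii}\big),
\end{equation}
and this vanishes for $\sa=\sL$ when $m\ge m^*$.
\end{corollary}

\subsection{A Lower Bound on the Projector}

For $1\le k\le m$, we measure how well the initial subspace covers the first $k$ coordinates by
\[
    \theta_k=\min\Big\{\|\bT\|_\op^2:\ \bT\in\R^{(d-k)\times k},\ \im\begin{pmatrix}\bI_k\\ \bT\end{pmatrix}\subset\im\bR\Big\},
\]
and we set $\theta_0=0$. This number depends on neither $t$ nor $\rho$.

\begin{lemma}[Graph bound]\label{lem:graph}
Almost surely $\theta_k<\infty$. For every nondecreasing $w\ge0$ with $w(\sigma_k)>0$, the upper left $k\times k$ block of $\bPi[w]$ satisfies
\begin{equation}\label{eq:graph}
    \big(\bPi[w]_{ij}\big)_{i,j\le k}\succeq\diag\Big(\frac{w(\sigma_i)}{w(\sigma_i)+\theta_k\,w(\sigma_{k+1})}\Big)_{i\le k}.
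\end{equation}
If $d\to\infty$ and $k/d\to\alpha\in[0,\kappa)$, then almost surely
\[
    \limsup_{d\to\infty}\,(1+\theta_k)\le K_\alpha:=1+\Big(\frac{1+\sqrt\kappa}{\sqrt\kappa-\sqrt\alpha}\Big)^2 .
\]
\end{lemma}

The proof, in Appendix~\ref{app:graph}, follows that of \citet[Theorem~9.1]{halko2011}.

As a first application, suppose $\sigma_n>\sigma_{n+1}$. Lemma~\ref{lem:mode}$(ii)$ gives $r_t^\sa(\sigma_{n+1})/r_t^\sa(\sigma_n)\to0$ as $t\to\infty$, so \eqref{eq:range} and \eqref{eq:graph} show that $\bP^\sa(t)\to\bP_n^{C,\sa}$. \citet{martin2026} assume this gap and define the alignment error as the distance from $\bP^\sa(t)$ to its long-time limit. Their error is thus the quantity \eqref{eq:range}, which we study without assuming a gap.

\section{High-Dimensional Limit}\label{sec:high}

\subsection{The Diagonal of the Projector}

Let $w\colon[0,L]\to\R^+$ be continuous and positive on $(0,L]$, with $\mu(w>0)>\kappa$. The map $\lambda\mapsto\int w/(w+\lambda)\,\dd\mu$ decreases strictly and continuously from $\mu(w>0)$ to $0$. Hence there is a unique $\lambda[w]>0$ such that
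\begin{equation}\label{eq:lambda}
    \int\frac{w}{w+\lambda[w]}\,\dd\mu=\kappa .
\end{equation}

\begin{proposition}[Limit of the diagonal]\label{prop:law}
For such a weight $w$ and any admissible $b$, almost surely
\[
    \frac1d\sum_{i=1}^d b(\sigma_i)\,\bPi[w]_{ii}\xrightarrow[d\to\infty]{}\int b\,\frac{w}{w+\lambda[w]}\,\dd\mu .
\]
\end{proposition}

We prove this in Appendix~\ref{app:law}. Write $\bPi=\bPi[w]$ and $w_i=w(\sigma_i)$. An infinitesimal rotation of $\bR$ in the coordinate plane $(i,j)$ gives the exact identity
\begin{equation}\label{eq:rotation}
    \E\big[w_i(1-\bPi_{ii})\bPi_{jj}-w_j(1-\bPi_{jj})\bPi_{ii}\big]=(w_i-w_j)\,\E\big[\bPi_{ij}^2\big].
\end{equation}
Summed over $j$, the two terms on the left are of order $d$, while the right side stays bounded. This forces $\E\bPi_{ii}$ to be close to $w_i/(w_i+\lambda)$ for a common $\lambda$, and $\tr\bPi=m$ then gives \eqref{eq:lambda}.

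\subsection{Limits at Fixed Initialization}

The next result provides the inner limits $d\to\infty$ of the main theorem. We call a side $\sa$ \emph{moving} if $\sa=\sR$, or if $\sa=\sL$ and $\kappa<\beta\kappa^*$. For $t>0$, this is exactly the condition $\mu(r_t^\sa>0)>\kappa$.

\begin{corollary}[Fixed $\rho$ and $t$]\label{cor:fixed}
Fix $\rho,t>0$. The following hold almost surely as $d\to\infty$.
\begin{itemize}
    \item[$(i)$] For a moving side,
    \[
        \frac1d\big\|\bP^\sa(t)-\bP_n^{C,\sa}\big\|_F^2\to\Delta_\rho^\sa(t)^2:=2\int_{x>x_*}\frac{\lambda[r_t^\sa]}{r_t^\sa+\lambda[r_t^\sa]}\,\dd\mu .
    \]
    In the remaining case the limit is $\Delta_\rho^\sL(t)^2=0$.
    \item[$(ii)$] For $z<0$,
    \begin{equation}\label{eq:stieltjes}
        \frac1d\tr\big(\bU^\top\bU-z\bI_m\big)^{-1}\to\int\frac{q_t}{r_t^\sL-zq_t+\lambda[r_t^\sL-zq_t]}\,\dd\mu .
    \end{equation}
    The empirical measures of the eigenvalues of $\bU\bU^\top$ and $\bV\bV^\top$, and of the singular values of $\bZ$, have deterministic weak limits $\mu_t^U,\mu_t^V,\mu_t^Z$.
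    \item[$(iii)$] The loss $\|\bZ(t)-\bC\|_F^2/\min(p,d)$ has a deterministic limit $\mathcal E_\rho(t)$.
\end{itemize}
\end{corollary}

Each part is an application of Proposition~\ref{prop:law}, carried out in Appendix~\ref{app:fixed}. Parts $(ii)$ and $(iii)$ also hold, trivially, at $t=0$.

\section{Vanishing Initialization and Silent Alignment}\label{sec:small}

We can now state the main theorem precisely, one phase at a time.

\subsection{Alignment Phase}

\begin{theorem}[Alignment at fixed times]\label{thm:align}
The flow \eqref{eq:flow} has the following properties.
\begin{itemize}
    \item[$(i)$] \textbf{\emph{Silence.}} For $t\ge0$, $\|\bZ(t)\|_\op\le2\rho\,e^{2t(L+\rho)}$, and $\mathcal E_\rho(t)\to\kappa^*\int_0^\infty x^2\phi_C(x)\dd x$ as $\rho\to0$.
    \item[$(ii)$] \textbf{\emph{Alignment curve.}} For a moving side and $t>0$,
    \[
        \Delta_\rho^\sa(t)^2\xrightarrow[\rho\to0]{}\Delta_0^\sa(t)^2:=2\int_{x>x_*}\frac{\lambda[\bar r_t^\sa]}{\bar r_t^\sa+\lambda[\bar r_t^\sa]}\,\dd\mu ,
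    \]
    and this limit is strictly decreasing in $t$.
    \item[$(iii)$] \textbf{\emph{Exact rates.}} If $\kappa<\beta\kappa^*$ and $\phi_C$ is continuous and positive at $x_*$, then on both sides
    \[
        \Delta_0^\sa(t)^2\underset{t\to\infty}{\sim}\frac{\beta\kappa^*\phi_C(x_*)\log2}{t}.
    \]
    If $\kappa>\beta\kappa^*$ and $\phi_C(x_0+h)\sim\phi_0h^\ell$ as $h\downarrow0$, with $\phi_0>0$ and $\ell\ge0$, then
    \[
        \Delta_0^\sR(t)^2\underset{t\to\infty}{\sim}\frac{8\beta\kappa^*(1-\kappa)}{\kappa-\beta\kappa^*}\,\frac{\phi_0\Gamma(\ell+1)}{(2t)^{\ell+1}}\,e^{-2x_0t}.
    \]
    \item[$(iv)$] \textbf{\emph{Leading singular spaces.}} In fixed dimension, for $1\le k\le n$, almost surely for all $t>0$,
    \[
        \limsup_{\rho\to0}\big\|\bP_k^\sa(t)-\bP_k^{C,\sa}\big\|_F^2\le8d\,(1+\theta_k)\,e^{-2t(\sigma_k-\sigma_{k+1})}.
    \]
    If $k/d\to\alpha\in(0,\min(\kappa,\beta\kappa^*))$ and $x_\alpha$ is the largest solution of $T(x)=\alpha$, then almost surely for all $t>0$,
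    \[
        \limsup_{\rho\to0}\limsup_{d\to\infty}\frac1d\big\|\bP_k^\sa(t)-\bP_k^{C,\sa}\big\|_F^2\le8K_\alpha\int_{x\le x_\alpha}e^{-2t(x_\alpha-x)}\mu(\dd x).
    \]
    The last bound is $O(1/t)$, and it is $O(e^{-2\epsilon t})$ if $\mu((x_\alpha-\epsilon,x_\alpha))=0$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:align}. To recover the notation of \citet{martin2026}, put $b_t^\sa=(1-\kappa)/(\kappa\lambda[\bar r_t^\sa])$.

\subsection{Learning Phase}

We measure the distance from the network to the target truncated at $x_s$ by
\[
    \mathcal D_\rho(s)=\big\|\bU\bU^\top-\bJ\cM_s(\bS)\bJ^\top\big\|_F^2+\big\|\bV\bV^\top-\cM_s(\bS)\big\|_F^2+\big\|\bZ-\bJ\cM_s(\bS)\big\|_F^2 ,
\]
where the weights are taken at time $t_\rho=s\log(\rho^{-1})$. The three reference matrices are $(\bC\bC^\top)^{1/2}$, $(\bC^\top\bC)^{1/2}$ and $\bC$, with the singular values not exceeding $x_s$ set to zero.

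\begin{theorem}[Learning at logarithmic times]\label{thm:learn}
Let $s>0$.
\begin{itemize}
    \item[$(i)$] \textbf{\emph{Finite dimension.}} If no $\sigma_i$ equals $x_s$ and at most $m$ of them exceed $x_s$, then almost surely $\mathcal D_\rho(s)\to0$ as $\rho\to0$.
    \item[$(ii)$] \textbf{\emph{High dimension.}} If $T(x_s)<\kappa$, and in particular if $x_s>x_*$, then almost surely
    \[
        \lim_{\rho\to0}\limsup_{d\to\infty}\frac1d\,\mathcal D_\rho(s)=0 .
    \]
    \item[$(iii)$] \textbf{\emph{Spectra and loss.}} Under the same condition, as $\rho\to0$, the measures $\mu_{t_\rho}^U,\mu_{t_\rho}^V,\mu_{t_\rho}^Z$ converge weakly to
    \begin{equation}\label{eq:front}
        \Big(1-\frac{T(x_s)}\omega\Big)\delta_0+\frac{\beta\kappa^*}\omega\one_{x>x_s}\phi_C(x)\dd x,\qquad\text{with }\omega=\tau,1,\beta\text{ respectively},
    \end{equation}
    and their Stieltjes transforms converge on $\mathbb C\setminus\R^+$. If $\mu_s$ is the third limit and $W_2$ is the quadratic Wasserstein distance, then
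    \[
        \lim_{\rho\to0}\mathcal E_\rho(t_\rho)=W_2^2(\mu_s,\mu_C)=\kappa^*\int_0^{x_s}x^2\phi_C(x)\dd x .
    \]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:learn}, and its mechanism can be read from $\bZ=\bJ u_t(\bS)\bPi[q_t]v_t(\bS)$. Below the threshold, $u_t$ and $v_t$ are small, so the projector is irrelevant. Above the threshold, $q_t$ is large, so the projector acts as the identity by Lemma~\ref{lem:graph}. In both cases the narrow network behaves like the full-width one.

\section{Conclusion and Perspectives}

The two timescales belong to two different objects. Amplitudes are governed by scalar equations, which need a time of order $\log(\rho^{-1})$ to leave the origin. Ranges are governed by the projectors $\bPi[r_t^\sa]$, which do not change when the weight is multiplied by a constant, and so do not feel the small factor $\rho$.

\paragraph{The role of randomness.} The estimates for the learning phase and for the leading singular spaces use the initialization only through $\theta_k$. They hold for any orthonormal $\bR$ for which this number is controlled. Rotation invariance serves to compute the exact curves.

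\paragraph{Scope.} We have not rederived the limit $t\to\infty$ of the weights at fixed $\rho$, which \citet{martin2026} also determine, since the two-phase theorem can be proved without it. Like theirs, our argument depends on whitened inputs and on the identity $\bV^\top\bV-\bU^\top\bU=2\rho\bI_m$. The latter is what allows both layers to share one frame.

\appendix

\section{Prerequisites}\label{app:prereq}

The subspace $\im\bR$ has the same law as the range of a $d\times m$ matrix $\bG$ with independent standard Gaussian entries, so we take $\im\bR=\im\bG$. Almost sure limits come from the Borel--Cantelli lemma, and hold however the initializations for different $d$ are coupled. We quote three inequalities.

\paragraph{Bounded differences \citep{mcdiarmid1989}.} Let $Y$ be a function of $m$ independent random vectors that changes by at most $B$ when one of them is replaced. Then $\mathbb P(|Y-\E Y|\ge y)\le2e^{-2y^2/(mB^2)}$. Integrating in $y$ gives $\E|Y-\E Y|\le2B\sqrt m$.

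\paragraph{Gaussian singular values \citep[Theorem~II.13]{davidson2001}.} For an $N\times k$ standard Gaussian matrix with $k\le N$, each of the events $s_{\max}\ge\sqrt N+\sqrt k+y$ and $s_{\min}\le\sqrt N-\sqrt k-y$ has probability at most $e^{-y^2/2}$.

\paragraph{Perturbation of singular values \citep{mirsky1960}.} The ordered singular values of two matrices of the same size satisfy $\sum_i(s_i(\bA)-s_i(\bB))^2\le\|\bA-\bB\|_F^2$.

\medskip
Like \citet{martin2026}, we pass to the limit in scalar equations by monotonicity.

\begin{lemma}\label{lem:root}
Let $F_j$ be nonincreasing functions on $(0,\infty)$ that converge pointwise to a strictly decreasing $F$. If $\lambda_j,\lambda>0$ and $F_j(\lambda_j)\to F(\lambda)$, then $\lambda_j\to\lambda$.
\end{lemma}

\begin{proof}
For $0<\epsilon<\lambda$ and $j$ large, $F_j(\lambda+\epsilon)<F_j(\lambda_j)<F_j(\lambda-\epsilon)$. Hence $|\lambda_j-\lambda|<\epsilon$.
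\end{proof}

\section{Finite-Dimensional Dynamics}

\subsection{A Single Mode}\label{app:mode}

We prove Lemma~\ref{lem:mode}. The system \eqref{eq:mode} conserves $v^2-u^2$. Thus $v=\sqrt{u^2+2\rho}$, and $u$ solves an autonomous scalar equation whose right side increases with $x$. If $x=0$, then $u$ stays at zero. If $x>0$, it increases toward the equilibrium $uv=x$, so $u^2\le uv\le x$. Comparison and continuous dependence for scalar equations complete $(i)$.

Put $\tilde u=\sqrt q\,u$ and $\tilde v=\sqrt q\,v$. Using $\dot q=(u^2+v^2)q$ and $v^2-u^2=2\rho$, we find
\[
    \frac{\dd}{\dd t}\begin{pmatrix}\tilde u\\ \tilde v\end{pmatrix}=\begin{pmatrix}-\rho&x\\ x&\rho\end{pmatrix}\begin{pmatrix}\tilde u\\ \tilde v\end{pmatrix},\qquad \frac{\dd}{\dd t}(\tilde u\tilde v)=x(\tilde u^2+\tilde v^2)=x\dot q .
\]
The square of the $2\times2$ matrix is $\gamma^2\bI_2$, and $(ii)$ follows by integration.

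For $x=0$ we have $u_t=0$, $v_t^2=2\rho$ and $q_t=e^{2\rho t}$, which agrees with $(iii)$ and $(iv)$. Let $x>0$. Then $(iii)$ is immediate from $(ii)$. At $t=t_\rho$ we have $0\le t(\gamma-x)\le t\rho\to0$, so $(ii)$ gives
\[
    r_t^\sa(x)\sim\tfrac12\rho^{1-2sx},\qquad q_t(x)-1\sim\tfrac1{2x}\rho^{1-2sx}.
\]
Therefore $r_t^\sa/q_t$ tends to $0$ for $x<x_s$ and to $x$ for $x>x_s$. Moreover $q_t(x_s)\to1+s$, while $q_t(x)\to\infty$ for $x>x_s$. This is $(iv)$. \qed

\subsection{Factorization of the Weights}\label{app:factor}

We prove Proposition~\ref{prop:factor} in two steps, and Corollary~\ref{cor:svd} in a third.

\paragraph{Step 1. The frame.} Let $\bD=\frac12(u_t^2+v_t^2)(\bS)$ and $\bX=q_t(\bS)^{1/2}\bR$. Then $\dot\bX=\bD\bX$, and $\bPi:=\bPi[q_t]=\bX(\bX^\top\bX)^{-1}\bX^\top$. Define $\bO=\bX\bB$, where $\bB$ solves the linear equation
\[
    \dot\bB=-(\bX^\top\bX)^{-1}\bX^\top\bD\bX\,\bB,\qquad\bB(0)=\bI_m .
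\]
Then $\bO(0)=\bR$, $\bPi\bO=\bO$ and $\dot\bO=(\bI-\bPi)\bD\bO$. It follows that $\bO^\top\dot\bO=\bzero$. So the columns of $\bO$ remain orthonormal, and $\bO\bO^\top=\bPi$.

\paragraph{Step 2. Verification.} Let $\bar\bU=\bJ u_t(\bS)$ and $\bar\bV=v_t(\bS)$. Since $u_t(0)=0$, we have $\bJ^\top\bJ u_t(\bS)=u_t(\bS)$. Hence, by \eqref{eq:mode}, this pair solves the two differential equations in \eqref{eq:flow}, and it satisfies $\bar\bV^\top\bar\bV=\bD+\rho\bI$ and $\bar\bU^\top\bar\bU=\bD-\rho\bI$. Because $(\bI-\bPi)\bO=\bzero$, either of these matrices may replace $\bD$ in the equation for $\dot\bO$. For $\bU=\bar\bU\bO$ and $\bV=\bar\bV\bO$, we obtain
\begin{align*}
    \dot\bU&=(\bC-\bar\bU\bar\bV^\top)\bar\bV\bO+\bar\bU(\bI-\bO\bO^\top)\bar\bV^\top\bar\bV\bO=(\bC-\bU\bV^\top)\bV,\\
    \dot\bV&=(\bC^\top-\bar\bV\bar\bU^\top)\bar\bU\bO+\bar\bV(\bI-\bO\bO^\top)\bar\bU^\top\bar\bU\bO=(\bC^\top-\bV\bU^\top)\bU .
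\end{align*}
The initial conditions are those of \eqref{eq:flow}, and uniqueness of solutions proves the proposition. \qed

\paragraph{Step 3. Singular spaces.} By the proposition, $\im\bV=\im\bPi[r_t^\sR]$ and $\im\bU=\bJ\im\bPi[r_t^\sL]$. The range of $\bPi[r_t^\sL]$ lies in $\im\bS$, where $\bJ$ is an isometry. Its dimension is the rank of the first $m^*$ rows of $\bG$, which is $n$ almost surely.

As in \citet{varre2023} and \citet{martin2026}, we now use $\bV^\top\bV=\bU^\top\bU+2\rho\bI_m$. Let $(\bo_j)$ be an orthonormal eigenbasis of $\bU^\top\bU$, with eigenvalues $y_1\ge\dots\ge y_m$. The families $(\bU\bo_j)$ and $(\bV\bo_j)$ are orthogonal, with squared norms $y_j$ and $y_j+2\rho$. Thus
\begin{equation}\label{eq:svd}
    \bZ=\sum_{j\le n}(\bU\bo_j)(\bV\bo_j)^\top
\end{equation}
is an ordered singular value decomposition, with singular values $\sqrt{y_j(y_j+2\rho)}$. This proves the claims on the rank and the top-$k$ projectors.

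On the left, $\bP^\sL(t)=\bJ\bPi[r_t^\sL]\bJ^\top$, and \eqref{eq:range} follows from \eqref{eq:projdist}. If $m\ge m^*$, then $\bPi[r_t^\sL]=\bP_{m^*}$ by dimension. On the right, $\bPi[r_t^\sR]-\bP^\sR(t)$ projects onto the span of the $\bV\bo_j$ with $j>n$. For such $j$ we have $\bU\bo_j=\bzero$, so $\bO\bo_j\in\Ker\bS$, and hence $\bV\bo_j\in\Ker\bS$. Therefore $\bP^\sR(t)$ and $\bPi[r_t^\sR]$ have the same first $n$ diagonal entries, and \eqref{eq:projdist} gives \eqref{eq:range} again. \qed

\subsection{The Graph Bound}\label{app:graph}

We prove Lemma~\ref{lem:graph}. Let $\bG_1$ consist of the first $k$ rows of $\bG$, and $\bG_2$ of the others. Almost surely $\bG_1$ has the right inverse $\bG_1^+=\bG_1^\top(\bG_1\bG_1^\top)^{-1}$. The range of $\bG\bG_1^+$ is the graph of $\bG_2\bG_1^+$, so $\theta_k\le s_{\max}(\bG)^2/s_{\min}(\bG_1)^2$. The Gaussian singular value bounds with $y=d^{1/4}$ give the asymptotic claim.

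Let $\bT$ attain $\theta_k$, and split $w(\bS)$ into diagonal blocks $\bA_1,\bA_2$ of sizes $k$ and $d-k$. The range of $\bPi[w]$ contains the graph of $\bF=\bA_2^{1/2}\bT\bA_1^{-1/2}$. So $\bPi[w]$ dominates the projector onto this graph, whose upper left block is $(\bI_k+\bF^\top\bF)^{-1}$. Since $\bF^\top\bF\preceq\theta_kw(\sigma_{k+1})\bA_1^{-1}$ and inversion reverses the order, \eqref{eq:graph} follows. \qed

\section{High-Dimensional Limit}

\subsection{The Diagonal of the Projector}\label{app:law}

We prove Proposition~\ref{prop:law}. If $w_i=0$, the $i$-th row and column of $\bPi=\bPi[w]$ vanish. We delete these coordinates in Steps 1 to 3. By the assumptions on $w$ and $\bC$, more than $m$ coordinates remain for large $d$, and their weights lie in a fixed interval $[w_-,w_+]\subset(0,\infty)$. With $\bA=\diag(w_i)$, the matrix $\bPi$ projects onto the range of $\bX=\bA^{1/2}\bG$. Put $\bQ=\bI-\bPi$ and $\pi_i=\E\bPi_{ii}$.

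\paragraph{Step 1. Concentration.} Single out one column of $\bG$. Then $\bPi=\bPi'+\by\by^\top$, where $\bPi'$ depends only on the other columns and $\|\by\|\le1$. For numbers $b_i\in[0,B]$, replacing that column therefore changes $\sum_ib_i\bPi_{ii}$ by at most $B$. The bounded differences inequality applies to every such sum.

\paragraph{Step 2. Rotation.} For $i\ne j$, let
\[
    \bK=\sqrt{w_iw_j}\,(\be_i\be_j^\top-\be_j\be_i^\top),\qquad \bM=\bA^{1/2}\bK\bA^{-1/2}=w_i\be_i\be_j^\top-w_j\be_j\be_i^\top .
\]
As $\bK$ is antisymmetric, the law of $e^{\epsilon\bM}\bX=\bA^{1/2}e^{\epsilon\bK}\bG$ does not depend on $\epsilon$. Along this path, the derivative of $\bPi=\bX(\bX^\top\bX)^{-1}\bX^\top$ is $\bQ\bM\bPi+(\bQ\bM\bPi)^\top$. It is bounded by $2\|\bM\|_\op$, so we may differentiate under the expectation, and its mean is zero. Its $(i,j)$ entry is
\[
    w_i\bQ_{ii}\bPi_{jj}-w_j\bQ_{ij}\bPi_{ij}+w_i\bQ_{ij}\bPi_{ij}-w_j\bQ_{jj}\bPi_{ii}.
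\]
Since $\bQ_{ij}=-\bPi_{ij}$, we obtain \eqref{eq:rotation}. That identity is trivial for $i=j$.

\paragraph{Step 3. The mean of the diagonal.} Let $Y=\sum_jw_j\bQ_{jj}$ and $\lambda_d=\E Y/m>0$. Sum \eqref{eq:rotation} over $j$, using $\sum_j\bPi_{jj}=m$ and $\sum_j\bPi_{ij}^2=\bPi_{ii}\le1$. This gives
\[
    \big|m\,w_i(1-\pi_i)-\E[Y\bPi_{ii}]\big|\le w_+ .
\]
By Step 1, $|\E[Y\bPi_{ii}]-m\lambda_d\pi_i|\le\E|Y-\E Y|\le2w_+\sqrt m$. Adding these bounds and dividing by $m(w_i+\lambda_d)$, we get
\begin{equation}\label{eq:mean}
    \Big|\pi_i-\frac{w_i}{w_i+\lambda_d}\Big|\le\frac{3w_+}{w_-\sqrt m}.
\end{equation}
This also holds for the deleted coordinates, where both terms on the left vanish.

\paragraph{Step 4. The limit.} Since $\sum_i\pi_i=m$, \eqref{eq:mean} gives $\frac1d\sum_iw_i/(w_i+\lambda_d)\to\kappa$. Lemma~\ref{lem:root} then yields $\lambda_d\to\lambda[w]$. Consequently $\max_i|\pi_i-w_i/(w_i+\lambda[w])|\to0$, which proves the proposition in expectation. By Step 1, the probability that $\frac1d\sum_ib(\sigma_i)\bPi_{ii}$ deviates from its mean by a fixed amount is exponentially small in $d$. The convergence is therefore almost sure. \qed

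\subsection{Limits at Fixed Initialization}\label{app:fixed}

We prove Corollary~\ref{cor:fixed}.

\paragraph{Step 1. Ranges.} The sets $\{i\le n\}$ and $\{i:\sigma_i>x_*\}$ are initial segments, both of size $T(x_*)d+o(d)$. Replacing the first by the second in \eqref{eq:range} costs $o(d)$. Proposition~\ref{prop:law} with $w=r_t^\sa$ and $b=\one_{x>x_*}$ gives $(i)$ for a moving side. In the remaining case $m>m^*$ for large $d$, and the distance is zero.

\paragraph{Step 2. Spectra.} For $z<0$, put $h=u_t^2-z$ and $w=q_th=r_t^\sL-zq_t$. By Proposition~\ref{prop:factor}, $\bU^\top\bU-z\bI_m=\bO^\top h(\bS)\bO$, and $\bPi[w]$ projects onto the range of $h(\bS)^{1/2}\bO$. Hence
\begin{equation}\label{eq:resolvent}
    \bO\big(\bU^\top\bU-z\bI_m\big)^{-1}\bO^\top=h(\bS)^{-1/2}\,\bPi[w]\,h(\bS)^{-1/2}.
\end{equation}
Taking the trace and applying Proposition~\ref{prop:law} with $b=1/h$ gives \eqref{eq:stieltjes}, almost surely for all rational $z<0$ at once. The eigenvalues $y_j$ of $\bU^\top\bU$ lie in $[0,L]$. A finite measure on this interval is determined by its Stieltjes transform at the negative rationals, since the expansion in $1/z$ gives its moments. By compactness, the empirical measure of the $y_j$ has a deterministic weak limit. Up to zeros, the three spectra in $(ii)$ are the images of the $y_j$ under $y$, $y+2\rho$ and $\sqrt{y(y+2\rho)}$, by \eqref{eq:svd}. So they converge as well.

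\paragraph{Step 3. Loss.} We have
\[
    \|\bZ-\bC\|_F^2=\sum_jy_j(y_j+2\rho)-2\sum_i\sigma_iu_t(\sigma_i)v_t(\sigma_i)\,\bPi[q_t]_{ii}+\sum_i\sigma_i^2 .
\]
After division by $d$, the three sums converge by Step 2, by Proposition~\ref{prop:law} and by assumption. \qed

\paragraph{Remark on complex arguments.} \citet[Theorem~4]{martin2026} state \eqref{eq:stieltjes} for all $z\in\mathbb C\setminus\R^+$. We do not need this form, but it follows quickly. The function $\frac1m\tr[\bO^\top q_t(\bS)^{-1}\bO(\bU^\top\bU-z\bI_m)^{-1}]$ is the Stieltjes transform of a positive measure on $[0,L]$ of mass at most one. For $z<0$, it tends to $(1-\kappa)/(\kappa\lambda[w])$ by \eqref{eq:resolvent} and Proposition~\ref{prop:law} with $b=1/w$. As in Step 2, it therefore tends to the transform $g_t$ of a non-zero positive measure. Set $\lambda(z)=(1-\kappa)/(\kappa g_t(z))$. The denominator $r_t^\sL-zq_t+\lambda(z)$ is positive for $z<0$, and for non-real $z$ its imaginary part has the sign opposite to that of $z$. So it never vanishes, and the identity theorem extends \eqref{eq:lambda} and \eqref{eq:stieltjes}, uniquely, to $\mathbb C\setminus\R^+$.

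\section{Small-Initialization Limit}

\subsection{Alignment Phase}\label{app:align}

We prove Theorem~\ref{thm:align}. We omit the index $\sa$ when it plays no role, and write $\lambda_t=\lambda[\bar r_t]$. The definitions of $\sinh$ and $\cosh$ give
\begin{equation}\label{eq:ratio}
    \bar r_t(x)/\bar r_t(x')\le4e^{-2t(x'-x)}\qquad\text{for }0\le x\le x',\ x'>0 .
\end{equation}

\paragraph{Step 1. Silence.} By Proposition~\ref{prop:factor} and Lemma~\ref{lem:mode},
\[
    \|\bZ(t)\|_\op\le v_t(L)^2\le r_t^\sR(L)\le2\rho e^{2t(L+\rho)} .
\]
The norms $\|\bZ-\bC\|_F$ and $\|\bC\|_F$ differ by at most $\sqrt{\min(p,d)}\,\|\bZ\|_\op$, which proves $(i)$.

\paragraph{Step 2. The alignment curve.} Multiplying $w$ by a constant multiplies $\lambda[w]$ by the same constant. We may therefore replace $r_t$ by $r_t/(2\rho)$ in the formula for $\Delta_\rho(t)^2$. This weight tends pointwise to $\bar r_t$. Dominated convergence and Lemma~\ref{lem:root} give $\lambda[r_t/(2\rho)]\to\lambda_t$, and then $\Delta_\rho(t)^2\to\Delta_0(t)^2$.

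For the monotonicity, put $\pi_t=\bar r_t/(\bar r_t+\lambda_t)$. By the implicit function theorem $\lambda_t$ is differentiable, and
\[
    \partial_t\pi_t=\pi_t(1-\pi_t)\big(h_t-\dot\lambda_t/\lambda_t\big),\qquad h_t^\sL(x)=2x\coth(tx),\quad h_t^\sR(x)=2x\tanh(tx).
\]
Both functions $h_t$ are strictly increasing in $x$. Consider the measure $\nu=\pi_t(1-\pi_t)\mu$. Since $\int\pi_t\,\dd\mu=\kappa$ for all $t$, the number $\dot\lambda_t/\lambda_t$ is the $\nu$-average of $h_t$. Since $\mu(\bar r_t>0)>\kappa\ge T(x_*)>0$, the measure $\nu$ charges both $[0,x_*]$ and $(x_*,\infty)$. So the average of $h_t$ over $(x_*,\infty)$ strictly exceeds its overall average, and
\[
    \frac{\dd}{\dd t}\Delta_0(t)^2=-2\int_{x>x_*}\big(h_t-\dot\lambda_t/\lambda_t\big)\dd\nu<0 .
\]

\paragraph{Step 3. The underparameterized rate.} As in \citet{martin2026}, we look at a window of width $1/t$ around $x_*$. Put $e_t(x)=\bar r_t(x)/\bar r_t(x_*)$ and $\psi=\beta\kappa^*\phi_C(x_*)>0$. For fixed $\xi>0$, define
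\[
    A_t(\xi)=2t\int_{x>x_*}\frac{\xi}{\xi+e_t}\,\dd\mu,\qquad B_t(\xi)=2t\int_{x\le x_*}\frac{e_t}{\xi+e_t}\,\dd\mu .
\]
Substitute $x=x_*+y/(2t)$. Then $e_t\to e^y$, and by \eqref{eq:ratio} both integrands are at most $4\max(\xi,\xi^{-1})e^{-|y|}$. The atom at zero contributes $O(te^{-2tx_*})$. Dominated convergence gives
\[
    A_t(\xi)\to\psi\int_0^\infty\frac{\xi\,\dd y}{\xi+e^y}=\psi\log(1+\xi),\qquad B_t(\xi)\to\psi\int_{-\infty}^0\frac{e^y\,\dd y}{\xi+e^y}=\psi\log(1+\xi^{-1}).
\]
Because $T(x_*)=\kappa$, we have $B_t(\xi)-A_t(\xi)=2t\big(\int\frac{e_t}{\xi+e_t}\dd\mu-\kappa\big)$. This function decreases in $\xi$, vanishes at $\xi_t=\lambda_t/\bar r_t(x_*)$, and tends to $-\psi\log\xi$. By Lemma~\ref{lem:root}, $\xi_t\to1$. Since $A_t$ is monotone and has a continuous limit, $t\Delta_0(t)^2=A_t(\xi_t)\to\psi\log2$.

\paragraph{Step 4. The overparameterized rate.} Here $\bar r_t(x)=\cosh^2(tx)$. For fixed $\lambda$, the integral $\int\bar r_t/(\bar r_t+\lambda)\,\dd\mu$ tends to $\beta\kappa^*+(1-\beta\kappa^*)/(1+\lambda)$. By Lemma~\ref{lem:root}, $\lambda_t\to\lambda_\infty=(1-\kappa)/(\kappa-\beta\kappa^*)$. Hence $\lambda_t/(\bar r_t(x)+\lambda_t)\sim4\lambda_\infty e^{-2tx}$ uniformly in $x\ge x_0$. With $x=x_0+y/(2t)$, we get
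\[
    \Delta_0^\sR(t)^2\sim8\lambda_\infty\beta\kappa^*\,\frac{e^{-2tx_0}}{(2t)^{\ell+1}}\int_0^\infty e^{-y}\,(2t)^\ell\phi_C\Big(x_0+\frac y{2t}\Big)\dd y .
\]
The ratio $\phi_C(x_0+h)/h^\ell$ is bounded on $(0,\infty)$, so the integral tends to $\phi_0\Gamma(\ell+1)$ by dominated convergence. This completes $(iii)$.

\paragraph{Step 5. Leading singular spaces.} We combine Lemma~\ref{lem:graph} with the trace argument of \citet[Appendix~D.3]{martin2026}. Let $f=u_t$ if $\sa=\sL$ and $f=v_t$ if $\sa=\sR$, and put $\bM=f(\bS)\bPi[q_t]f(\bS)$. Then $\bU\bU^\top=\bJ\bM\bJ^\top$ in the first case, with $\im\bM\subset\im\bS$, and $\bV\bV^\top=\bM$ in the second. By Corollary~\ref{cor:svd}, the distance to be bounded is $\|\widehat\bP-\bP_k\|_F^2$, for a top-$k$ eigenprojector $\widehat\bP$ of $\bM$.

By \eqref{eq:graph} and monotonicity of $q_t$ and $f$, the upper left $k\times k$ block of $\bM$ is at least $y\bI_k$, where $y=f(\sigma_k)^2/(1+\theta_k)$. By the min-max principle, the $k$-th eigenvalue of $\bM$ is at least $y$. Thus $y\widehat\bP\preceq\bM\preceq f(\bS)^2$, and \eqref{eq:projdist} gives
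\begin{equation}\label{eq:top}
    \big\|\bP_k^\sa(t)-\bP_k^{C,\sa}\big\|_F^2=2\sum_{i>k}\widehat\bP_{ii}\le2(1+\theta_k)\sum_{i>k}\frac{f(\sigma_i)^2}{f(\sigma_k)^2}.
\end{equation}
For $x\le x'$ with $x'>0$, the ratio $f(x)^2/f(x')^2$ is at most one, and by Lemma~\ref{lem:mode}$(iii)$ it tends to $\bar r_t(x)/\bar r_t(x')$ as $\rho\to0$. With \eqref{eq:ratio}, this proves the bound in fixed dimension.

In high dimension, let $k'=\#\{i:\sigma_i>x_\alpha\}$, so that $k'-k=o(d)$. Replacing $k$ by $k'$ moves each of the two projectors by $|k-k'|^{1/2}=o(\sqrt d)$ in Frobenius norm. Apply \eqref{eq:top} to $k'$ and use $f(\sigma_{k'})\ge f(x_\alpha)$. This yields
\[
    \limsup_{d\to\infty}\frac1d\big\|\bP_k^\sa(t)-\bP_k^{C,\sa}\big\|_F^2\le2K_\alpha\int_{x\le x_\alpha}\frac{f(x)^2}{f(x_\alpha)^2}\,\mu(\dd x).
\]
Letting $\rho\to0$ and using \eqref{eq:ratio} gives the stated bound. The integral in that bound is at most $e^{-2tx_\alpha}+\|\phi_C\|_\infty/(2t)$, and at most $e^{-2\epsilon t}$ under the gap condition. \qed

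\subsection{Learning Phase}\label{app:learn}

We prove Theorem~\ref{thm:learn}. Take $\rho<1$ and $t=t_\rho$, drop the time index, and write $\bPi=\bPi[q]$. Let $k=\#\{i:\sigma_i>x_s\}$. We have $k\le m$ by assumption in $(i)$, and for large $d$ in $(ii)$.

\paragraph{Step 1. The main inequality.} For every $i$,
\[
    1-\bPi_{ii}\le(1+\theta_k)\min\Big\{1,\frac{q(x_s)}{q(\sigma_i)}\Big\}.
\]
Indeed, for $i>k$ the minimum equals one. For $i\le k$, the bound follows from \eqref{eq:graph} and $q(\sigma_{k+1})\le q(x_s)\le q(\sigma_i)$.

By Proposition~\ref{prop:factor} and $\|\bJ\|_\op\le1$, each term of $\mathcal D_\rho(s)$ is at most $\|f(\bS)\bPi g(\bS)-\cM_s(\bS)\|_F^2$ for some $f,g\in\{u,v\}$. Write
\[
    f(\bS)\bPi g(\bS)-\cM_s(\bS)=(fg-\cM_s)(\bS)-f(\bS)(\bI-\bPi)g(\bS).
\]
We have $f^2\le L+2$ on $[0,L]$, and $\|(\bI-\bPi)g(\bS)\|_F^2\le\sum_iv(\sigma_i)^2(1-\bPi_{ii})$. Therefore
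\begin{equation}\label{eq:main}
    \big\|f(\bS)\bPi g(\bS)-\cM_s(\bS)\big\|_F^2\le(1+\theta_k)\sum_{i=1}^d\varepsilon_\rho(\sigma_i),
\end{equation}
where
\[
    \varepsilon_\rho=2(fg-\cM_s)^2+2(L+2)\,v^2\min\{1,q(x_s)/q\}.
\]
The function $\varepsilon_\rho$ is admissible, and bounded on $[0,L]$ uniformly in $\rho$. By Lemma~\ref{lem:mode}$(iv)$, it tends to zero at every $x\ne x_s$: in its second term, $v^2$ vanishes below $x_s$ and $q(x_s)/q$ vanishes above.

In fixed dimension, \eqref{eq:main} now proves $(i)$. In high dimension $k/d\to T(x_s)<\kappa$, so the right side of \eqref{eq:main}, divided by $d$, has upper limit at most $K_{T(x_s)}\int\varepsilon_\rho\,\dd\mu$. Since $\mu(\{x_s\})=0$, dominated convergence proves $(ii)$.

\paragraph{Step 2. Spectra and loss.} The empirical singular value measures of the three reference matrices in $\mathcal D_\rho(s)$ converge to \eqref{eq:front} as $d\to\infty$. Let $\bA,\bB$ be matrices of the same size, with $N$ singular values. By Mirsky's inequality and Cauchy--Schwarz, the averages of a $1$-Lipschitz function over their singular values differ by at most $\|\bA-\bB\|_F/\sqrt N$. So $(ii)$ implies the three weak limits. The Stieltjes transforms converge too, because $x\mapsto(x-z)^{-1}$ is bounded and continuous on $\R^+$ for $z\notin\R^+$.

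Next, $\|\bZ-\bC\|_F$ differs from $\|\bJ\cM_s(\bS)-\bC\|_F=(\sum_{\sigma_i\le x_s}\sigma_i^2)^{1/2}$ by at most $\mathcal D_\rho(s)^{1/2}$. Together with $(ii)$, this gives the limit of the loss. Finally, $\mu_s$ is the image of $\mu_C$ under $\cM_s$. A nondecreasing map is an optimal transport on the line, so
\[
    W_2^2(\mu_s,\mu_C)=\int\big(x-\cM_s(x)\big)^2\mu_C(\dd x)=\kappa^*\int_0^{x_s}x^2\phi_C(x)\dd x .
\]
This completes $(iii)$. \qed

\end{document}
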